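\documentclass[letterpaper,twocolumn,10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{\Large\bf Designing Byzantine Resilient Population Protocols using Resilient Counting Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor $1+\eps$, how many Byzantine agents a fast population protocol can tolerate. An adversary who controls $f$ of the $n$ agents can always change $f$ inputs. We show that it can be held to almost nothing more. For every Presburger predicate, we give a protocol with $O(\log\log n)$ bits per agent and parallel time $O(\log^3 n)$ that is correct with high probability whenever changing $(1+\eps)f$ inputs cannot change the answer. The adversary is adaptive and $f$ is unknown. For majority, any margin above $2(1+\eps)f$ suffices, which closes a gap of up to $\log^2 n$ in the bounds of Busch and Kowalski. Removing the $\eps$ requires time $\Omega(n)$. Our design follows the resilient feature engineering of Eykholt and Prakash: we make one simple feature, a count, resilient, and then compose enough counts to determine the answer.
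\end{abstract}

\section{Introduction}
Population protocols model large collections of weak devices, such as sensors or molecules. The agents are anonymous, have little memory, and meet in random pairs. Their task is to classify the inputs they hold, for example by finding the more common of two opinions. In a large population, some agents may be \textit{Byzantine}, which means that an adversary chooses what they tell the others. Anonymity makes these agents dangerous, because one of them can pose as a new agent at every meeting.

Work on this threat has concentrated on majority. If $f$ of the $n$ agents are Byzantine, the margin between the opinions must be at least about $2f$, since the adversary can reverse $f$ votes. The best protocols we know of, due to Busch and Kowalski~\cite{bk}, need a margin of order
\[
\min\{f\log^2 n+1,\ f+\sqrt{n\log n}\}
\]
and need $f$ to be a small fraction of $n$. This leaves two problems. The first is to find the margin that is really needed. The second is to protect computations other than majority.

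Eykholt and Prakash~\cite{ep} addressed a similar situation in image classification. They proposed to protect a few simple, predictive features of the input, and to let the final decision depend on the input through those features. Features are added until they are selective enough. If they leave several answers open, they serve as a mask within which a more fragile classifier may choose.

In our work, we use this methodology to solve both problems. Our features are \textit{counts}: how many agents hold an input from a given set. We construct an extractor that gives every honest agent such a count with error at most $(1+\eps)f$, for every $f$ at once. It masks a fragile, precise estimate with a sturdy, coarse one. A count is cheap to protect because its extractor can move information in small and shrinking portions. All the lies told by one agent then add up to little more than one vote.

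We provide two composition theorems that carry this guarantee to any classifier with no further loss. The resulting protocols are correct whenever $(1+\eps)f$ changed inputs cannot change the answer. For Presburger predicates, they use $O(\log\log n)$ bits per agent and time $O(\log^3 n)$. The factor is sharp: for majority, a factor below $1$ is impossible, and we prove that the factor $1$ requires linear time.

\section{Related Works}
Population protocols were introduced by Angluin \emph{et al.}~\cite{aadfp}. With a constant number of states and no faults, they stably compute exactly the Presburger predicates~\cite{aaer}.

Research on faults can be divided according to the scheduler. Under a worst-case fair scheduler, Delporte-Gallet \emph{et al.} tolerate a constant number of crashes and transient faults~\cite{birds}. Lossin \emph{et al.}~\cite{ninjas} and Czerner \emph{et al.}~\cite{monadic} allow unboundedly many crashes for threshold, modulo and monadic predicates. We borrow their standard of success, namely that faults during the run should do no more harm than changes to the input. Byzantine faults are out of reach in that setting. Guerraoui and Ruppert showed that one Byzantine agent prevents any nontrivial computation, and they added identifiers in order to tolerate a constant number~\cite{names}.

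Closest to us is research that uses the random scheduler. The three-state majority protocol of Angluin, Aspnes and Eisenstat tolerates $o(\sqrt n)$ Byzantine agents when the margin is well above $\sqrt n$~\cite{aae}. Busch and Kowalski tolerate an adaptive adversary with $f\le n/c$, for a constant $c$. They use $O(\log^3 n)$ time and states for margin $\Omega(f+\sqrt{n\log n})$, give a second protocol for margin $\Omega(\min\{f\log^2 n+1,n\})$, and prove that margin $\Omega(f+1)$ is necessary~\cite{bk}.

Several ingredients of our extractor are known. Pairwise averaging has been used for fault-free majority and counting~\cite{agv,mocquard}. Bounding what one neighbor can contribute is the basis of clipped gossip~\cite{clipped}. Geometrically shrinking scales appear in quantized consensus~\cite{lfxz}, and sending values modulo a small window appears in decentralized learning~\cite{moniqua}. Like Busch and Kowalski, we keep time with local counters. Our lower bound is a quantitative Sybil attack~\cite{sybil}. The overall architecture is from~\cite{ep}, but our notion of resilience differs, so we prove the composition theorems that we need.

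Relative to~\cite{bk}, we obtain the optimal margin, including its leading constant, for every $f$, and we cover all Presburger predicates. The time is the same. The memory is still $O(\log\log n)$ bits, although our number of states is a larger power of $\log n$.

\section{Formal Background Definitions}
This section fixes the model and says what it means for a protocol to resist an adversary.

\subsection{Classifiers and Protocols}
Informally, each agent holds one observation, and the population must label the collection.

Each of $n$ agents holds a symbol from a fixed set $\Sigma=\{1,\dots,d\}$. The \textbf{input} is the vector $x\in\N^d$ that counts the holders of each symbol. For $I\subseteq\Sigma$, the \textbf{counting feature} of $I$ is $x(I)=\sum_{i\in I}x_i$. We write $|x|=x(\Sigma)=n$.

A \textbf{classifier} is a function $\varphi$ from $\N^d$ to a finite set of labels. A function with finitely many values is \textbf{Presburger} if the preimage of each value is first-order definable in $(\Z,+,<)$. By quantifier elimination, these are the sets given by Boolean combinations of linear inequalities and congruences with integer coefficients~\cite{presburger}. The \textbf{majority} classifier has $d=2$ and names the more common symbol. The \textbf{margin} of its input is $|x_1-x_2|$.

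A \textbf{protocol} consists of a finite set of states, an initial state for each symbol, an output for each state, and a transition function on ordered pairs of states. It may depend on $n$. At each \textbf{step}, an ordered pair of distinct agents is drawn uniformly and independently of the past. The two agents \textbf{meet}: each reads the state of the other and updates its own. \textbf{Time} $\tau$ means $\tau n$ steps. A \textbf{feature extractor} is a protocol whose outputs are numbers.

\subsection{Byzantine Adversaries}
Informally, the adversary sees everything except the future choices of the scheduler.

An \textbf{$f$-adversary} knows the input and the whole history. Before each pair is drawn, it may \textbf{corrupt} agents, up to $f\le n$ in total. When a corrupted agent is drawn, it shows any state that the adversary selects after seeing the pair. An agent that is never corrupted is \textbf{honest}. The adversary is \textbf{static} if it corrupts agents only before the first step. The input $x$ counts the original symbols of all $n$ agents.

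The \textbf{distance} between inputs of equal size is the number of symbols that must be changed to turn one into the other:
\begin{equation}\label{eq:dist}
\begin{split}
\operatorname{dist}(x,y)&=\sum_i\max\{x_i-y_i,0\}\\
&=\max_{I\subseteq\Sigma}|x(I)-y(I)|.
\end{split}
\end{equation}
We write $B(x,r)$ for the set of inputs of size $|x|$ within distance $r$ of $x$.

A protocol \textbf{succeeds in time $\tau$} if every honest agent outputs $\varphi(x)$ from step $\tau n$ on. It is \textbf{$\lambda$-resilient} for $\varphi$, with time $\tau$ and error $p$, if the following holds for all $x$ and $f$: whenever $\varphi$ is constant on $B(x,\lambda f)$, the protocol succeeds in time $\tau$ with probability at least $1-p$ against every $f$-adversary.

One protocol must serve all $f$, so the case $f=0$ demands exact computation. A smaller $\lambda$ is better. For $p<1/2$, fixed $\lambda<1$ and large $n$, no protocol is $\lambda$-resilient for majority. Indeed, take a margin strictly between $2\lambda f$ and $2f$. The adversary reverses $f$ majority votes and then follows the protocol, which produces a fault-free run with the opposite answer.

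\section{Resilient Counting Features}
We first state the theorems, and then describe the protocol and work through an example. All proofs are in the appendix. Throughout, $\eps\in(0,1]$ is fixed, $n$ is sufficiently large, and hidden constants depend only on $\eps$ and the classifier.

\subsection{Resilience Theorems}
We begin with a single feature. In the Counting theorem, each agent holds a bit, and the protocol is given only an upper bound $\nu$ on the population size.

\begin{theorem}[Counting]\label{thm:count}
For every sufficiently large integer $\nu$ there is a feature extractor with $\nu^{O(1)}$ states and the following property. Suppose that $X$ of $n\le\nu$ agents hold the bit $1$. For every $f$ and every $f$-adversary, with probability at least $1-\nu^{-2}$, every honest agent fixes within time $O(\log^3\nu)$ an output $w$ with
\[
\Bigl|\frac n\nu\,w-X\Bigr|\le(1+\eps)f+\frac18 .
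\]
\end{theorem}

When several extractors run together, the adversary may lie differently in each, so the readings need not describe any one input. The Parallel Composition theorem shows that this costs nothing if we extract enough features.

\begin{theorem}[Parallel Composition]\label{thm:par}
For every classifier $\varphi$ there is a function $G(n,z)$ of an integer $n$ and an integer vector $z=(z_I)_{I\subseteq\Sigma}$ with the following property. If $r\in\N$, $\varphi$ is constant on $B(x,r)$, and $|z_I-x(I)|\le r$ for all $I$, then $G(|x|,z)=\varphi(x)$. If $\varphi$ is Presburger, so is $G$.
\end{theorem}

An agent applies $G$ privately, so the adversary has no further opportunity to interfere. However, storing even one count takes $\log n$ bits. The Serial Composition theorem shows that the counts never have to be stored.

\begin{theorem}[Serial Composition]\label{thm:ser}
Let an agent run a fixed number of copies of the extractor with $\nu=n$, round their outputs to an integer vector $z$, and output $G(n,z)$, where $G$ is Presburger. This program can be implemented with $(\log n)^{O(1)}$ states. For any $\nu$, one copy followed by the test $w>\nu/2$ can be implemented with $(\log\nu)^{O(1)}$ states.
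\end{theorem}

Together, these give our main result.

\begin{theorem}\label{thm:main}
Every Presburger classifier has a $(1+\eps)$-resilient protocol with $(\log n)^{O(1)}$ states, time $O(\log^3 n)$ and error $1/n$. Every other classifier has one with $n^{O(1)}$ states and the same time and error.

For majority, an upper bound $\nu\ge n$ is enough. There is a protocol with $(\log\nu)^{O(1)}$ states that succeeds in time $O(\log^3\nu)$, with probability at least $1-\nu^{-2}$, whenever the margin exceeds $2(1+\eps)f$.
\end{theorem}

For $f<1/\eps$ the guarantee has no slack, because distances are integers. At the other extreme, majority survives nearly $n/2$ Byzantine agents if the margin is large enough. The last theorem shows that some slack is needed for speed.

\begin{theorem}\label{thm:lower}
Let $\tau\ge1$, and let $f,k$ be positive integers with $k\le\frac18\sqrt{f/\tau}$, $2f+k<n$ and $n+k$ even. For every majority protocol, with any number of states, there are an input of margin $2f+k$ and a static $f$-adversary for which the protocol succeeds in time $\tau$ with probability less than $3/4$.

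In particular, a $1$-resilient majority protocol with error $1/4$ needs time $\Omega(n)$.
\end{theorem}

\subsection{Basic Design}\label{sec:design}
Each agent carries out the following steps:
\begin{enumerate}
\item For every $I\subseteq\Sigma$, poll other agents to obtain a short interval of plausible values for $x(I)$.
\item Refine each poll by averaging with other agents, in steps of shrinking size.
\item Mask each refined value with its interval.
\item Round the results and apply $G$.
\end{enumerate}

We now specify the first three steps for one bit $b$. This is the extractor of Theorem~\ref{thm:count}. Below, powers of two may have negative exponents. Let $\eta$ be the largest power of two that is at most $\eps/8$, and let
\[
\delta=\eta^2/64,\qquad W=1/\delta .
\]
Let $M$ be the power of two in $[\nu,2\nu)$. The \textbf{scales} and \textbf{grains} are
\[
s_0=\nu,\qquad s_j=M\eta^j,\quad g_j=\delta s_j\quad(j\ge1).
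\]
Let $R$ be the least $j\ge1$ with $s_j\le1$, so that $R=O(\log\nu)$ and $s_R\ge\eta$. Let $T$ be the least power of two with
\[
T\ge60\,\delta^{-2}(R+2)\ln\nu .
\]
For an integer $k$, let $\langle k\rangle$ be its representative modulo $W$ in the open interval $(-W/2,W/2)$, and let $\langle k\rangle=0$ if $k\equiv W/2$. Note that $\langle-k\rangle=-\langle k\rangle$.

An agent counts its own meetings. The first $T$ form its \textbf{round} $0$, the next $T$ its round $1$, and so on. After round $R$ it stays in round $R+1$ and changes nothing. It holds a \textbf{value} $v$, initially $\nu b$. We write $v^j$ for the value at the start of its round $j$.

Throughout round $j\le R$, its \textbf{message} is $(j,q)$, where $q=b$ if $j=0$, and $q=\lfloor v^j/g_j\rfloor\bmod W$ otherwise. The message is the only part of its state that a partner uses. Suppose that the agent receives $(j',q')$:
\begin{itemize}
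\item If $j'\ne j$, it leaves $v$ unchanged.
\item If $j'=j=0$, it adds $(\nu/T)(q'-q)$ to $v$.
\item If $j'=j\ge1$, it adds $(g_j/T)\langle q'-q\rangle$ to $v$.
\end{itemize}
Round $0$ is the poll. It defines the \textbf{mask}
\[
K=[\,v^1-9\delta\nu,\ v^1+9\delta\nu\,].
\]
The output $w$ is the point of $K$ nearest to $v^{R+1}$.

Truthful meetings preserve the sum of the values, which starts at $\nu X$. A lie received in round $j$ changes the sum by at most $s_j/T$, and a corrupted agent can tell about $T$ such lies. Its total effect is therefore about $\sum_j s_j$, which is only slightly more than the weight $\nu$ of one input. If $f/n$ is small, the values also draw together as fast as the scales shrink. If $f/n$ is large, the later rounds may fail completely, but then every point of the mask is accurate enough.

We use a road sign task, in the spirit of~\cite{ep}, to show why step~1 ranges over sets of symbols. Suppose that $4t$ sensors each report Stop, Yield, Left or Right. They must decide whether the first two reports together outnumber the last two. Let $f=10$ and $\eps<1/10$.
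\begin{itemize}
\item The input is $(t+11,\,t,\,t-11,\,t)$. The answer is yes, even after ten changes.
\item With one feature per symbol, errors of size ten allow the readings $(t+1,\,t-10,\,t-1,\,t+10)$.
\item The feature of $\{\text{Stop},\text{Yield}\}$ still reads at least $2t+1$.
\end{itemize}
The four readings in the second item are also the exact counts of an input whose answer is no. Their individual guarantees therefore cannot determine the label. The additional feature does.

\section{Conclusion and Future Work}
We showed that fast population protocols with very little memory can limit $f$ Byzantine agents to the effect of $(1+\eps)f$ changed inputs, and that they cannot achieve $\eps=0$. Only one feature extractor had to be defended. Composition then covered every Presburger predicate.

Some problems remain. The first is cost. We did not optimize the number of states, and we do not know whether time $O(\log n)$ is possible. Our general protocol also uses the exact value of $n$, and it would be useful to know which classifiers besides majority need only an upper bound.

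A second problem is the behavior near the threshold. In time $\tau$, Theorem~\ref{thm:lower} requires the margin to exceed $2f$ by order $\sqrt{f/\tau}$, and we do not know the exact second-order term. Below the threshold, our protocols make no promise that the honest agents agree with each other.

\clearpage
\appendix
\section{Formal Proofs}

\subsection{Proof of Theorem \ref{thm:count}}
For the analysis, we let each corrupted agent continue to run the program privately on the messages it receives. This has no effect on the real run. Every agent $a$ then has a round, a value $v_a$ and a \textbf{true message} at all times. A \textbf{lie} is a message that differs from the sender's true message. Only corrupted agents lie.

We define
\begin{itemize}
\item $\beta=f/n$,
\item $\mu_j=\frac1n\sum_a v_a^j$, where the sum is over all $n$ agents.
\end{itemize}
Thus $\mu_0=\nu X/n$. Since $n\le\nu$, the accuracy and time bounds follow from this restatement:

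\begin{theorem*}
With probability at least $1-\nu^{-2}$, every agent $a$ finishes by step $t^*=(R+2)Tn/2$, and
\[
|w_a-\mu_0|\le(1+\eps)\beta\nu+1/8 .
\]
\end{theorem*}

We use one property of the update rule repeatedly.
\begin{itemize}
\item[(P)] The increments that a given agent can make at a meeting in round $j$ lie in an interval of length $s_j/T$ that contains $0$.
\end{itemize}
For $j=0$, the possible increments are $0$ and $(1-2b)\nu/T$. For $j\ge1$, they have absolute value below $Wg_j/(2T)=s_j/(2T)$.

\paragraph{The schedule.}
We use two standard inequalities~\cite{mcd}. A binomial variable with mean at most $L$ deviates from its mean by more than $\Delta\le L$ with probability at most $2e^{-\Delta^2/(3L)}$. A sum of $T$ martingale differences, each confined to an interval of length $1$ given the past, exceeds $\delta T$ in absolute value with probability at most $2e^{-2\delta^2T}$.

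The number of meetings of an agent in $t\le t^*$ steps is binomial with mean $2t/n\le(R+2)T$. It deviates by more than $\delta T/2$ with probability at most
\[
2\exp\Bigl(-\frac{\delta^2T}{12(R+2)}\Bigr)\le2\nu^{-5}.
\]
There are $nt^*=O(\nu^2\log^3\nu)$ choices of an agent and a step. Hence the following holds except with probability $\nu^{-2}/2$.
\begin{itemize}
\item[(E1)] Up to step $t^*$, the numbers of meetings of any two agents differ by at most $\delta T$. By step $t^*$, every agent has finished.
\end{itemize}

Next, fix an agent $a$ and a round $j\le R$. Let $c_1,\dots,c_T$ be the partners of $a$ in that round. Just before the $k$th of these meetings, define two functions on the agents:
\begin{itemize}
\item $\chi_k(c)$ is $1$ if $c$ is corrupted at that moment, and $0$ otherwise.
\item $\psi_k(c)$ is $T/s_j$ times the increment that $a$ would make on the current true message of $c$. In particular, $\psi_k(a)=0$.
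\end{itemize}
By (P), each takes values in an interval of length $1$. Let $\bar\chi_k$ and $\bar\psi_k$ be their averages over all $n$ agents.

Condition on everything before the draw of this meeting, including the corruptions, and on the fact that $a$ is drawn. Then $\chi_k$ and $\psi_k$ are determined, and $c_k$ is uniform among the other $n-1$ agents. The average of either function over those agents is within $1/n\le\delta$ of its average over all agents. We apply the martingale inequality to each of the $2n(R+1)$ choices of function, agent and round. The following then holds except with probability $\nu^{-2}/2$.
\begin{itemize}
\item[(E2)] For all $a$ and $j\le R$, both $\sum_k(\chi_k(c_k)-\bar\chi_k)$ and $\sum_k(\psi_k(c_k)-\bar\psi_k)$ have absolute value at most $2\delta T$.
\end{itemize}

From now on we assume (E1) and (E2), and the argument is deterministic. We first bound how far the adversary can move the mean.

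\begin{lemma}\label{lem:drift}
For $0\le j\le R$, we have
\[
|\mu_{j+1}-\mu_j|\le(1+2\delta)\beta s_j .
\]
\end{lemma}

\begin{proof}
The quantity $n(\mu_{j+1}-\mu_j)$ is the sum of all increments made by agents in their round $j$. In this sum, replace each increment by the one that the partner's true message would have caused at that meeting. The new sum is zero. Indeed, if both agents are in round $j$, their terms are opposite. If only one is, its term is zero.

The replacement affects only terms caused by lies, and by (P) it changes each by at most $s_j/T$. By (E1), an agent whose partner is in round $j$ has completed at least $jT-\delta T$ and fewer than $(j+1)T+\delta T$ meetings. So each corrupted agent tells at most $(1+2\delta)T$ lies to agents in round $j$. The total change is at most $f(1+2\delta)s_j$.
\end{proof}

We now show that a round brings every agent close to the mean.

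\begin{lemma}\label{lem:contract}
Let $0\le j\le R$. If $j\ge1$, assume that $|v_c^j-v_a^j|\le s_j/4$ for all $a,c$. Then every agent $a$ satisfies
\[
|v_a^{j+1}-\mu_j|\le(\beta+9\delta)s_j .
\]
\end{lemma}

\begin{proof}
Suppose that $c$ is in round $j$ just before the $k$th meeting of $a$ in that round. We claim that
\begin{equation}\label{eq:one}
\bigl|\psi_k(c)-(v_c^j-v_a^j)/s_j\bigr|\le\delta .
\end{equation}
For $j=0$, the left side is zero. For $j\ge1$, put $\ell=\lfloor v_c^j/g_j\rfloor-\lfloor v_a^j/g_j\rfloor$. Then $|\ell|<W/4+1\le W/2$, so $\langle\ell\rangle=\ell$ and $\psi_k(c)=g_j\ell/s_j$. Also, $g_j\ell$ is within $g_j=\delta s_j$ of $v_c^j-v_a^j$. This proves \eqref{eq:one}.

Put $y=(\mu_j-v_a^j)/s_j$, so $|y|\le1$. By (E1), at all but the first and last $\delta T$ meetings of $a$ in round $j$, every agent is in round $j$. At those meetings, \eqref{eq:one} gives $|\bar\psi_k-y|\le\delta$. At the other $2\delta T$ meetings, $|\bar\psi_k-y|\le2$. Together with (E2), this gives
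\[
\Bigl|\sum_k\psi_k(c_k)-Ty\Bigr|\le(\delta+4\delta+2\delta)T .
\]
Thus the increments that true messages would cause add up to $\mu_j-v_a^j$, with error at most $7\delta s_j$.

Since $\bar\chi_k\le\beta$, (E2) shows that $a$ receives at most $(\beta+2\delta)T$ lies in the round. By (P), they change this sum by at most $(\beta+2\delta)s_j$.
\end{proof}

For $j=0$, Lemma~\ref{lem:contract} has no hypothesis. Therefore, for every $f$ and every agent $a$:
\begin{itemize}
\item[(M1)] Some point of the mask $K_a$ is within $\beta\nu$ of $\mu_0$.
\item[(M2)] Every point of $K_a$ is within $(\beta+18\delta)\nu$ of $\mu_0$.
\end{itemize}
Let $J$ be the interval of points within $(1+\eps)\beta\nu+1/8$ of $\mu_0$. It remains to show that $w_a\in J$.

\paragraph{Case 1: $\beta>\eta/16$.}
Since $\eta\le\eps/8$,
\[
18\delta\le\frac{18\,\eps\eta}{512}\le\frac{\eps\eta}{16}<\eps\beta .
\]
By (M2), we have $w_a\in K_a\subseteq J$.

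\paragraph{Case 2: $\beta\le\eta/16$.}
Since $\eta\le1/8$, we have $9\delta\le\eta/16$, and so $\beta+9\delta\le\eta/8$. If Lemma~\ref{lem:contract} applies to round $j$, then
\[
|v_c^{j+1}-v_a^{j+1}|\le\eta s_j/4\le s_{j+1}/4
\]
for all $a,c$. By induction, it applies to every round $j\le R$. Round $R$ gives $|v_a^{R+1}-\mu_R|\le1/8$. Furthermore,
\begin{align*}
|\mu_R-\mu_0|&\le(1+2\delta)\beta\textstyle\sum_{j}s_j &&\text{Lemma \ref{lem:drift}}\\
&\le(1+2\delta)(1+4\eta)\beta\nu &&M<2\nu\\
&\le(1+5\eta)\beta\nu &&3\delta\le\eta\\
&\le(1+\eps)\beta\nu &&\eta\le\eps/8 .
\end{align*}
So $v_a^{R+1}\in J$. By (M1), $K_a$ contains a point of $J$. The point of $K_a$ nearest to $v_a^{R+1}$ lies between these two points of $J$. Hence $w_a\in J$, and the restated theorem is proved.

Finally, we count states. Put $u=\delta\eta/T$. For $1\le j\le R$, the scale $s_j$ is a power of two and is at least $\eta$, so $g_j/T$ is a multiple of $u$. So is $\nu/T$. Every value is therefore a multiple of $u$, and its absolute value is at most $2\nu$, whatever messages are received. The agent stores $b$, $v$, $v^1$, $q$ and its counter, which takes $\nu^{O(1)}$ states. \qed

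\subsection{Proof of Theorem \ref{thm:par}}
We call a label $\ell$ a \textbf{candidate} for $(n,z)$ if there are $x'\in\N^d$ and $r'\in\N$ such that:
\begin{itemize}
\item $|x'|=n$,
\item $\varphi(y)=\ell$ for all $y\in B(x',r')$,
\item $|z_I-x'(I)|\le r'$ for all $I\subseteq\Sigma$.
\end{itemize}
In these terms, the main point is the following:

\begin{theorem*}
No pair $(n,z)$ has two different candidates.
\end{theorem*}

Suppose that $\ell'$ and $\ell''$ are candidates, with witnesses $(x',r')$ and $(x'',r'')$. The triangle inequality gives $|x'(I)-x''(I)|\le r'+r''$ for all $I$. By \eqref{eq:dist}, the distance $D$ between $x'$ and $x''$ is at most $r'+r''$. Turn $x'$ into $x''$ by changing $D$ symbols one at a time, and stop after $\min\{r',D\}$ changes. The resulting input $y$ lies in both $B(x',r')$ and $B(x'',r'')$. Hence $\ell'=\varphi(y)=\ell''$.

Define $G(n,z)$ to be the candidate if there is one, and a fixed label otherwise. Under the hypotheses of Theorem~\ref{thm:par}, the pair $(x,r)$ shows that $\varphi(x)$ is a candidate, so $G(|x|,z)=\varphi(x)$. If $\varphi$ is Presburger, the definition of a candidate is a first-order formula over $(\Z,+,<)$. Therefore $G$ is Presburger. \qed

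\subsection{Proof of Theorem \ref{thm:ser}}
We give an implementation that produces the same messages and the same final output as the original program, for every sequence of received messages. It stores the input symbol, one meeting counter shared by the copies, and a constant number of registers with $O(T)$ possible contents each. Since $R=O(\log\nu)$ and $T=O(\log^2\nu)$, this proves the bounds.

Let there be $p$ copies. In this proof, subscripts $i$ refer to copies, and $z_i=\lfloor w_i+1/2\rfloor$. By quantifier elimination, there is a fixed modulus $m$ such that $G(n,z)$ is determined by $n\bmod m$, by $z\bmod m$, and by a fixed list of inequalities
\begin{equation}\label{eq:atom}
\kappa\cdot z+\kappa_0n-\theta\ge0
\end{equation}
with integer coefficients. Let $C\ge1$ bound every $\|\kappa\|_1$ in the list.

\paragraph{Messages and residues.}
During round $0$, each $v_i$ is a multiple of $\nu/T$ in $[0,\nu]$. The agent stores it exactly, and keeps $v_i^1$ afterwards. From then on, put $h=v-v^1$. In round $j\ge1$, each $h_i$ is a multiple of $g_j/T$, because every earlier grain is a multiple of $g_j$. The agent stores:
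\begin{itemize}
\item $h_i\bmod s_j$, which has $WT$ possible values,
\item $h_i\bmod m$, which has at most $m/u=O(T)$ possible values, where $u=\delta\eta/T$,
\item the current $q_i$, which has $W$ possible values.
\end{itemize}
Each increment is determined by the two messages, so these registers can be updated. Since $s_j$ is a multiple of $s_{j+1}=Wg_{j+1}$, the agent knows $v_i^{j+1}\bmod Wg_{j+1}$ at the end of round $j$. This determines its next message.

\paragraph{Linear forms.}
Consider $A=\alpha\cdot h+\gamma$, where $\alpha$ is a fixed integer vector and $\gamma$ is determined by $\nu$ and $v^1$. We describe a register, called a \textbf{tracker}, that ends with either the exact final value of $A$, or its sign and the fact that $|A|>C$.

From the start of round $j\ge1$ on, each $h_i$ changes by at most $\sum_{k\ge j}s_k/2\le s_j$. So if
\[
|A|>\|\alpha\|_1s_j+C
\]
at the start of round $j$, the tracker records the sign and stops. Otherwise, it follows $A$ exactly through the round. In that case, since $s_j\ge\eta$,
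\[
|A|\le(2\|\alpha\|_1+C/\eta)\,s_j
\]
throughout the round. Also, $A-\gamma$ is a multiple of $\delta s_j/T$. Given $j$ and $v^1$, which are stored, this leaves $O(T)$ possible values.

\paragraph{The output.}
Each $w_i$ is given by one of the expressions
\[
v_i^1-9\delta\nu,\qquad v_i^1+h_i,\qquad v_i^1+9\delta\nu .
\]
Trackers for $h_i+9\delta\nu$ and $h_i-9\delta\nu$ reveal which one applies. For each of the $3^p$ choices of expressions and each inequality \eqref{eq:atom}, the quantity $\kappa\cdot w+\kappa_0n-\theta$ has the form $\alpha\cdot h+\gamma$, because $n=\nu$. The agent runs a tracker for all of them.

At the end, the agent knows which choice applies. It therefore knows $w\bmod m$, and hence both $z\bmod m$ and $z-w$. If the tracker for an inequality is exact, adding $\kappa\cdot(z-w)$ gives the left side of \eqref{eq:atom}. Otherwise, the recorded sign is the sign of that left side, since $|\kappa\cdot(z-w)|\le C/2$. So the agent can output $G(n,z)$.

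For the test $w>\nu/2$, take $p=m=C=1$ and track $w-\nu/2$ under the three choices. This does not use $n$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
For each $I\subseteq\Sigma$, run the extractor with $\nu=n$ and with $\eps/4$ in place of $\eps$. An agent uses the bit $1$ if its symbol is in $I$. It rounds the outputs to $z$ and applies the function $G$ of Theorem~\ref{thm:par}.

An $f$-adversary against this protocol acts on each copy as an $f$-adversary, since it can simulate the other copies itself. By a union bound, Theorem~\ref{thm:count} holds for all copies except with probability $2^dn^{-2}\le1/n$. Put $r=\lfloor(1+\eps)f\rfloor=f+\lfloor\eps f\rfloor$. For every honest agent and every $I$,
\begin{align*}
|w_I-x(I)|&\le f+\eps f/4+1/8\\
&<f+(\lfloor\eps f\rfloor+1)/4+1/8\\
&<r+1/2 .
\end{align*}
Since $x(I)$ and $r$ are integers, $|z_I-x(I)|\le r$. If $\varphi$ is constant on $B(x,(1+\eps)f)=B(x,r)$, then Theorem~\ref{thm:par} shows that the agent outputs $\varphi(x)$. The number of states is $n^{O(1)}$ by Theorem~\ref{thm:count}. If $\varphi$ is Presburger, Theorem~\ref{thm:ser} reduces it to $(\log n)^{O(1)}$.

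For majority, run one copy with the given $\nu$ and with $\eps/4$, counting the first symbol. Output that symbol exactly when $w>\nu/2$. The margin $D$ is an integer greater than $2(1+\eps)f$, so
\begin{align*}
|x_1-n/2|=D/2&\ge f+\max\{1/2,\eps f\}\\
&\ge f+\eps f/2+1/4 .
\end{align*}
This exceeds the bound $f+\eps f/4+1/8$ on $|nw/\nu-x_1|$. Hence $nw/\nu$ and $x_1$ are on the same side of $n/2$, and the output is correct. Theorem~\ref{thm:ser} bounds the number of states. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
We call the two symbols $0$ and $1$. Assume, for a contradiction, that some protocol for $n$ agents succeeds in time $\tau$ with probability at least $3/4$ on both inputs of margin $2f+k$, against every static $f$-adversary.

We attach continuous clocks to the scheduler. Each unordered pair meets at the rings of an independent Poisson clock of rate $1$, and a fair coin orders the pair. This gives the same sequence of pairs as before. The waiting times are independent of that sequence, so an adversary can sample them itself. Put $t=4\tau/(n-1)$.

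We compare three systems, all running the given protocol.
\begin{itemize}
\item The \textbf{reference system} has $n+k$ honest agents, half with each symbol. For $b\in\{0,1\}$, fix a set $V_b$ of $f+k$ agents with symbol $1-b$, and let $H_b$ be the other $n-f$ agents.
\item \textbf{System $b$}, for $b\in\{0,1\}$, has the honest agents $H_b$ and $f$ corrupted agents whose original symbol is $b$.
\end{itemize}
Since $2f+k<n$, we have $f+k<(n+k)/2$. So the sets $V_b$ exist and $H_0\cap H_1\ne\emptyset$. System $b$ has $n$ agents, majority $b$ and margin $2f+k$.

In system $b$, the adversary simulates the agents of $V_b$, including their meetings with each other at rate $1$ per pair. When an honest agent meets a corrupted one, the adversary picks a uniformly random simulated agent and lets it take part in that meeting.

The number of steps of system $b$ by clock time $t$ is Poisson with mean $2\tau n$. By Chebyshev's inequality, it is below $\tau n$ with probability at most $2/(\tau n)$. The hypotheses give $f\ge64$ and $n>128$, so this probability is below $1/64$. Thus, in system $b$, all of $H_b$ outputs $b$ at clock time $t$ with probability at least $3/4-1/64$.

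The process on $H_b\cup V_b$ in system $b$ differs from the reference system in one way. Pairs with one agent in $H_b$ and one in $V_b$ meet at rate $f/(f+k)$ instead of $1$. By clock time $t$, the number of these meetings is Poisson, with means
\[
\xi=t(n-f)f\le4\tau f\quad\text{and}\quad\xi'=\xi(1+k/f)
\]
in the two systems. Given this number, the processes have the same law up to time $t$. So their total variation distance is at most that of the two Poisson laws $P$ and $P'$. Direct summation gives
\[
\rho:=\sum_i\sqrt{P(i)P'(i)}=e^{-(\sqrt{\xi'}-\sqrt\xi)^2/2}.
\]
By the Cauchy--Schwarz inequality, the distance is at most $\sqrt{1-\rho^2}$, and
\begin{align*}
\sqrt{1-\rho^2}&\le\sqrt{\xi'}-\sqrt\xi\le\frac{k\sqrt\xi}{2f}\\
&\le k\sqrt{\tau/f}\le1/8 .
\end{align*}

Therefore, in the reference system, all of $H_b$ outputs $b$ at clock time $t$ with probability at least $3/4-1/64-1/8>1/2$. This holds for both values of $b$. The two events are disjoint because $H_0\cap H_1\ne\emptyset$, which is a contradiction.

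For the last statement, choose $k\in\{1,2\}$ with $n+k$ even, and let $f=(n-k-2)/2$. Majority is constant within distance $f$ of an input of margin $2f+k$. A $1$-resilient protocol with error $1/4$ must therefore succeed on both such inputs with probability at least $3/4$. By the first statement, for large $n$ its time exceeds $f/256=\Omega(n)$. \qed

\end{document}
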